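# A SHORT CONVERGENCE PROOF FOR THE VARIANT ALTERNATING SPLITTING AUGMENTED LAGRANGIAN METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan introduced the variant alternating splitting augmented Lagrangian method (VASALM) to separate a partially observed, noisy matrix into a low-rank part and a sparse part. They proved that it converges for every penalty parameter $\beta>0$ and proximal parameter $\eta>2$, provided that the optimality system has a solution. We give a short proof of this theorem. Each of the three subproblems supplies a subgradient, and the new multiplier is the average of these subgradients with weights $1-2/\eta$, $1/\eta$, $1/\eta$. The condition $\eta>2$ says that the weights are positive. Strict convexity of the squared norm and a compactness argument then give convergence. A separate section recovers the quantitative estimate of Tao and Yuan and, with one more inequality, the larger range $\eta>3/2$ due to He and Yuan.

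**Key words.** Matrix recovery, augmented Lagrangian method, splitting method, nonexpansive map, convergence.

**AMS subject classifications.** 90C25, 65K05, 47H09

## 1. Introduction

Data matrices in statistics and imaging are often modeled as a low-rank matrix plus a sparse one. When the entries of the data $C\in\mathcal R^{m\times n}$ are noisy and are known only on an index set $\Omega$, Tao and Yuan [13] proposed to find the two parts from

$$
\min_{A,E}\ \|A\|_*+\tau\|E\|_1\qquad\text{s.t.}\quad \|\mathcal P_\Omega(C-A-E)\|_F\le\delta. \tag{1.1}
$$

Here $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_1$ is the entrywise $l_1$ norm, $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero, $\tau>0$ and $\delta\ge0$. Their main theorem [13, Theorem 6.5] concerns the VASALM, a splitting method for (1.1). It states that the method converges to a solution whenever $\beta>0$, $\eta>2$ and the optimality system is solvable. The proof constructs a descent direction, derives a contraction estimate by means of two block matrices, sums this estimate, and passes to the limit in the variational inequalities of the subproblems. He, Tao and Yuan [4] extended the method to more blocks. He and Yuan [6] showed that $\eta>3/2$ suffices; see also [1, 7] for the corresponding primal-dual step size bound.

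The shortest earlier route that we know treats the VASALM as a linearized alternating direction method, hence as an instance of the method of Chambolle and Pock [2]. That method is a proximal point iteration in a non-diagonal metric, as He and Yuan observed [5]; Lu and Yang [8] give a very concise account. On this route one changes variables, forms the monotone saddle-point operator, checks that a block matrix is positive definite, proves or quotes the convergence of the proximal point method, and returns to the original variables. Alternatively, one can add a dummy variable and reduce to Douglas–Rachford splitting, following O'Connor and Vandenberghe [10].

Our proof needs none of these reductions. It rests on the identity

$$
\Lambda^+=\Big(1-\frac2\eta\Big)Y+\frac1\eta P+\frac1\eta Q, \tag{1.2}
$$

where $\Lambda^+$ is the new multiplier and $Y,P,Q$ are the subgradients supplied by the three subproblems. For $\eta>2$, averaging strictly lowers the mean square unless the three terms agree. This gives both the decrease of the distance to a solution and the optimality of the limit. There is no block matrix to examine, no series to sum and no limit of subgradients to take.

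Several ingredients are borrowed. The norm is that of [13]. The pattern of splitting a vector into a point and a subgradient, and then averaging, comes from Spingarn's method of partial inverses [12], especially as analyzed by Mahey, Oualibouch and Pham Dinh Tao [9]. The weight $1-2/\eta$ plays the role of the dummy variable in [10]. The final compactness step is the standard one for paracontractions; see Elsner, Koltracht and Neumann [3]. None of the theorems of these papers is used. The convergence statements below are known, and our contribution is the direct proof through (1.2), which we have not seen elsewhere.

Section 2 lists the elementary facts that we need, and Section 3 states the optimality system. Section 4 contains the entire proof of the main theorem. Section 5 gives the quantitative estimate and treats $3/2<\eta\le2$. Section 6 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|$ for the Frobenius norm. Let $f$ be a closed proper convex function on $\mathcal R^{m\times n}$. We use three textbook facts; see, e.g., [11].

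**(F1)** If $S\in\partial f(X)$ and $S'\in\partial f(X')$, then $\langle S-S',X-X'\rangle\ge0$. This follows by adding the two subgradient inequalities.

**(F2)** For $\rho>0$, the function $f+\frac\rho2\|\cdot-N\|^2$ has a unique minimizer $X$. It is characterized by $\rho(N-X)\in\partial f(X)$ and depends continuously on $N$.

**(F3)** If $w_i>0$ and $\sum_i w_i=1$, then $\|\sum_i w_iX_i\|^2\le\sum_i w_i\|X_i\|^2$, with equality only if all the $X_i$ coincide.

## 3. Reformulation and optimality

Put $M=\mathcal P_\Omega(C)$ and $\mathbf B=\{Z:\|\mathcal P_\Omega(Z)\|\le\delta\}$. Let $\iota_{\mathbf B}$ be the indicator function of this nonempty closed convex set. As in [13], problem (1.1) becomes

$$
\min_{Z,E,A}\ \iota_{\mathbf B}(Z)+\tau\|E\|_1+\|A\|_*\qquad\text{s.t.}\quad Z+E+A=M, \tag{3.1}
$$

with optimality system

$$
\Lambda\in\partial\iota_{\mathbf B}(Z),\qquad \Lambda\in\tau\partial\|E\|_1,\qquad \Lambda\in\partial\|A\|_*,\qquad Z+E+A=M. \tag{3.2}
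$$

We write $W=(Z,E,A,\Lambda)$ and $V=(E,A,\Lambda)$. Let $\mathcal W^*$ be the solution set of (3.2), and let $\mathcal V^*=\{V:W\in\mathcal W^*\}$. The standing assumption of [13], which we keep, is that $\mathcal W^*$ is nonempty.

## 4. The variant alternating splitting augmented Lagrangian method

### 4.1. Algorithm

Let $\beta,\eta>0$. One iteration of the VASALM [13, (6.1)] takes $V=(E,A,\Lambda)$ and computes

$$
\begin{cases}
Z^+=\operatorname{argmin}_X\ \iota_{\mathbf B}(X)+\frac\beta2\big\|X+E+A-M-\frac1\beta\Lambda\big\|^2,\\[2pt]
Y=\Lambda-\beta(Z^++E+A-M),\\[2pt]
E^+=\operatorname{argmin}_X\ \tau\|X\|_1+\frac{\eta\beta}2\big\|X-E-\frac1{\eta\beta}Y\big\|^2,\\[2pt]
A^+=\operatorname{argmin}_X\ \|X\|_*+\frac{\eta\beta}2\big\|X-A-\frac1{\eta\beta}Y\big\|^2,\\[2pt]
\Lambda^+=Y+\beta(E-E^+)+\beta(A-A^+).
\end{cases} \tag{4.1}
$$

Set $TV=(E^+,A^+,\Lambda^+)$. The iterates are $V^{k+1}=TV^k$. In the step from $V^k$, we denote $Z^+$ by $Z^{k+1}$ and $Y$ by $Y^k$ (the latter is $\tilde\Lambda^k$ in [13]).

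Put $t=1/\eta$, and define $P$ and $Q$ by

$$
P+\eta\beta E^+=Y+\eta\beta E,\qquad Q+\eta\beta A^+=Y+\eta\beta A. \tag{4.2}
$$

By (F2), the three minimizations in (4.1) are equivalent to

$$
Y\in\partial\iota_{\mathbf B}(Z^+),\qquad P\in\tau\partial\|E^+\|_1,\qquad Q\in\partial\|A^+\|_*. \tag{4.3}
$$

The last line of (4.1) reads

$$
\Lambda^+=(1-2t)Y+tP+tQ. \tag{4.4}
$$

If we substitute $(E^+,A^+,\Lambda^+)=(E,A,\Lambda)$, then (4.2) and (4.4) reduce to $P=Q=Y=\Lambda$. The definition of $Y$ and (4.3) then become exactly (3.2), with $Z=Z^+$. Therefore

$$
TV=V\iff V\in\mathcal V^*. \tag{4.5}
$$

### 4.2. Convergence

We use the norm given by $\|V\|_G^2=\eta\beta\|E\|^2+\eta\beta\|A\|^2+\frac1\beta\|\Lambda\|^2$.

**LEMMA 4.1.** *Let $\beta>0$ and $\eta>2$. For all $V$ and $V'$,*

$$
\|TV-TV'\|_G\le\|V-V'\|_G,
$$

*and equality implies $TV-TV'=V-V'$.*

*Proof.* Perform one step from $V$ and one from $V'$. Let $\lambda,\lambda^+,y,p,q$ be the differences between the two values of $\Lambda,\Lambda^+,Y,P,Q$. Let $z,e,e^+,a,a^+$ be $\eta\beta$ times the differences between the two values of $Z^+,E,E^+,A,A^+$. By (4.4), (4.2) and the definition of $Y$,

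$$
\lambda^+=(1-2t)y+tp+tq,\qquad p+e^+=y+e,\qquad q+a^+=y+a,\qquad \lambda-y=t(z+e+a).
$$

By (4.3) and (F1), the numbers $\langle p,e^+\rangle$, $\langle q,a^+\rangle$ and $\langle y,z\rangle$ are nonnegative. Hence

$$
\begin{aligned}
\beta\|TV-TV'\|_G^2&=\|\lambda^+\|^2+t\|e^+\|^2+t\|a^+\|^2\\
&\le(1-2t)\|y\|^2+t\big(\|p\|^2+\|e^+\|^2\big)+t\big(\|q\|^2+\|a^+\|^2\big)\\
&\le(1-2t)\|y\|^2+t\|y+e\|^2+t\|y+a\|^2\\
&\le\|y\|^2+2\langle y,\lambda-y\rangle+t\|e\|^2+t\|a\|^2\\
&=\beta\|V-V'\|_G^2-\|\lambda-y\|^2.
\end{aligned} \tag{4.6}
$$

The first inequality is (F3), since $0<t<1/2$. The second adds $2t\langle p,e^+\rangle+2t\langle q,a^+\rangle$, and the third adds $2t\langle y,z\rangle$.

If the two distances are equal, then $\lambda=y$, and $p=q=y$ by (F3). Thus $e^+=e$, $a^+=a$ and $\lambda^+=\lambda$. $\square$

**THEOREM 4.2** ([13, Theorem 6.5]). *Let $\beta>0$, $\eta>2$ and $\mathcal W^*\ne\emptyset$. For every starting point $V^0$, the sequence $\{W^k\}$ generated by the VASALM converges to a point of $\mathcal W^*$. In particular:*

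1. *every cluster point of $\{W^k\}$ solves (3.2);*
2. *$\{V^k\}$ converges to a point of $\mathcal V^*$.*

*Proof.* Take $V^*\in\mathcal V^*$. By (4.5) and Lemma 4.1, $\|V^k-V^*\|_G$ is nonincreasing; call its limit $\ell$. The sequence $\{V^k\}$ is therefore bounded and has a cluster point $V^\infty$. Since $T$ is continuous, $TV^\infty$ is also a cluster point, so both lie at distance $\ell$ from $V^*=TV^*$. The equality case of Lemma 4.1 gives $TV^\infty=V^\infty$, that is, $V^\infty\in\mathcal V^*$.

Now $\|V^k-V^\infty\|_G$ is nonincreasing and tends to zero along a subsequence. Hence $V^k\to V^\infty$. Finally, by (4.1),

$$
Z^{k+1}=M-E^{k+1}-A^{k+1}+\tfrac1\beta(\Lambda^k-\Lambda^{k+1})\ \longrightarrow\ M-E^\infty-A^\infty,
$$

and this matrix completes $V^\infty$ to a point of $\mathcal W^*$. $\square$

## 5. Extension

The proof of the main theorem is complete. We now show that (4.6) also yields the sharper statements in the literature. Only its first inequality used $\eta>2$. For every real $t$, expanding the squares shows that the right side of that inequality minus its left side equals

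$$
t(1-2t)\big(\|p-y\|^2+\|q-y\|^2\big)+t^2\|p-q\|^2. \tag{5.1}
$$

Write $\Delta E^k=E^{k+1}-E^k$ and $\Delta A^k=A^{k+1}-A^k$.

**LEMMA 5.1.** *Let $\beta,\eta>0$ and $V^*\in\mathcal V^*$. Then*

$$
\begin{aligned}
\|V^k-V^*\|_G^2-\|V^{k+1}-V^*\|_G^2\ \ge\ &(\eta-2)\beta\big(\|\Delta E^k\|^2+\|\Delta A^k\|^2\big)\\
&+\tfrac1\beta\|\Lambda^k-Y^k\|^2+\beta\|\Delta E^k-\Delta A^k\|^2.
\end{aligned} \tag{5.2}
$$

*Proof.* Take $V=V^k$ and $V'=V^*$ in (4.6), and replace the first inequality by the identity (5.1). Here $p-y=-\eta\beta\Delta E^k$, $q-y=-\eta\beta\Delta A^k$ and $\lambda-y=\Lambda^k-Y^k$. Divide by $\beta$. $\square$

Dropping the last term of (5.2) gives [13, Theorem 6.3] with the same constants. To go below $\eta=2$, we also compare the subgradients of two consecutive steps, a standard device that is used for this purpose in [1, 6, 7]. The proximal parameter of [6] corresponds to $\eta-1$.

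**THEOREM 5.2** (cf. [6]). *Let $\beta>0$, $3/2<\eta\le2$ and $\mathcal W^*\neq\emptyset$. Then the conclusions of Theorem 4.2 hold.*

*Proof.* Fix $V^*\in\mathcal V^*$. Put $c=1-\eta/2\in[0,1/4)$ and

$$
D_k=\tfrac1\beta\|V^k-V^*\|_G^2,\quad r_k=\tfrac1\beta(Y^k-\Lambda^k),\quad s_k=\Delta E^k+\Delta A^k,\quad d_k=\Delta E^k-\Delta A^k.
$$

Then (5.2) becomes

$$
D_k-D_{k+1}\ge\|r_k\|^2-c\|s_k\|^2+(1-c)\|d_k\|^2. \tag{5.3}
$$

For $k\ge1$, apply (F1) to the second inclusion in (4.3) at steps $k$ and $k-1$:

$$
\big\langle Y^k-Y^{k-1}-\eta\beta(\Delta E^k-\Delta E^{k-1}),\ \Delta E^k\big\rangle\ge0.
$$

The same holds with $A$ in place of $E$. Add the two inequalities and use $Y^k-Y^{k-1}=\beta(r_k-s_{k-1})$. With $h_k=\frac c2\|s_k\|^2+\frac{1-c}2\|d_k\|^2$, we obtain

$$
\begin{aligned}
\langle r_k,s_k\rangle&\ge(1-c)\|s_k\|^2+c\langle s_{k-1},s_k\rangle+(1-c)\langle d_k-d_{k-1},d_k\rangle\\
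&\ge(1-2c)\|s_k\|^2+h_k-h_{k-1},
\end{aligned} \tag{5.4}
$$

where the last step uses $2|\langle X,X'\rangle|\le\|X\|^2+\|X'\|^2$ twice. By (5.3) and (5.4), the nonnegative numbers $\Phi_k=D_k+h_{k-1}$ satisfy

$$
\Phi_k-\Phi_{k+1}\ge\big\|r_k-\tfrac12s_k\big\|^2+3\big(\tfrac14-c\big)\|s_k\|^2+(1-c)\|d_k\|^2.
$$

Thus $\Phi_k$ is nonincreasing, $\{V^k\}$ is bounded, and $r_k,s_k,d_k\to0$. Since $\Lambda^{k+1}-\Lambda^k=\beta(r_k-s_k)$, it follows that $TV^k-V^k\to0$.

The map $T$ is continuous by (F2), so any cluster point $V^\infty$ of $\{V^k\}$ lies in $\mathcal V^*$ by (4.5). With the choice $V^*=V^\infty$, the nonincreasing sequence $\Phi_k$ tends to zero along a subsequence, because $h_k\to0$. Hence $V^k\to V^\infty$, and $Z^k$ converges as in Theorem 4.2. $\square$

**Remark.** The threshold $3/2$ is optimal for general three-block problems [6], and the endpoint already fails for (1.1). Take $m=n=1$ with the single entry observed, $M=5$, $\tau=\delta=\beta=1$ and $\eta=3/2$. Then $T$ exchanges $(\frac73,\frac73,\frac23)$ and $(\frac53,\frac53,\frac43)$. In these two steps $Z^+=1$, while $Y$ equals $0$ and $2$, respectively.

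## 6. Conclusions

For $\eta>2$, the multiplier update of the VASALM is a convex combination of three subgradients with positive weights. The convergence theorem of Tao and Yuan then follows from the single chain (4.6), its equality case, and compactness. Computing the loss in the averaging step exactly gives their contraction estimate, and one further use of monotonicity reaches every $\eta>3/2$.

## REFERENCES

[1] S. Banert, M. Upadhyaya and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023.

[2] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011), pp. 120–145.

[3] L. Elsner, I. Koltracht and M. Neumann, *Convergence of sequential and asynchronous nonlinear paracontractions*, Numerische Mathematik, 62 (1992), pp. 305–319.

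[4] B. S. He, M. Tao and X. M. Yuan, *A splitting method for separable convex programming*, IMA Journal of Numerical Analysis, 35 (2015), pp. 394–426.

[5] B. S. He and X. M. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective*, SIAM Journal on Imaging Sciences, 5 (2012), pp. 119–149.

[6] B. S. He and X. M. Yuan, *On the optimal proximal parameter of an ADMM-like splitting method for separable convex programming*, Optimization Online, 2017, https://optimization-online.org/2017/10/6235/.

[7] Y. Li and M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139, 2022.

[8] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[9] P. Mahey, S. Oualibouch and Pham Dinh Tao, *Proximal decomposition on the graph of a maximal monotone operator*, SIAM Journal on Optimization, 5 (1995), pp. 454–466.

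[10] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Mathematical Programming, 179 (2020), pp. 85–108.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] J. E. Spingarn, *Partial inverse of a monotone operator*, Applied Mathematics and Optimization, 10 (1983), pp. 247–265.

[13] M. Tao and X. M. Yuan, *Recovering low-rank and sparse components of matrices from incomplete and noisy observations*, SIAM Journal on Optimization, 21 (2011), pp. 57–81. Theorem and equation numbers refer to the manuscript of December 31, 2009.
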